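\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ws}{\mathcal{W}^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{The Smallest Safe Region for Submodular Function Minimization, and Nearly Optimal Screening\\ in Nearly Linear Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening shrinks a Submodular Function Minimization (SFM) problem by deciding some of its $p$ elements while the solver is still running. Zhang, Hong, Ma, Liu and Zhang do this by enclosing the optimum of the proximal problem in a region cut out of a ball of radius $\sqrt{2G}$, where $G$ is the duality gap. At each step their method holds one base and the function values on one chain of sets. In this paper we determine the smallest safe region for these data. We then compute its range in all $p$ coordinates, with one-sided error $\eta\sqrt{2G}$, in $O(p\log p+p/\eta^2)$ operations and with no further function evaluation. The resulting rules decide every element that is decided by the earlier region or by the more recent RYU ball. Up to the margin $\eta\sqrt{2G}$, they also decide every element that any safe rule can decide from the same data. On an explicit family they decide all elements while the earlier regions decide none. The margin cannot be removed in polynomial time unless $\mathrm{P}=\mathrm{NP}$, since exactly optimal screening is coNP-complete.
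\end{abstract}

\section{Introduction}

Submodular functions \cite{fujishige,bach} model many discrete problems in learning and vision, among them clustering and image segmentation. The basic computational task is
\begin{equation}
\min_{A\subseteq V}F(A), \tag{SFM}
\end{equation}
where $F$ is submodular on a finite set $V$. The problem has strongly polynomial algorithms \cite{iff,dvz}. In practice it is often solved through a strongly convex proximal problem, whose optimum $w^*$ encodes the minimizers of $F$ in its signs.

Safe screening \cite{evr,fgs} uses an approximate solution to certify part of the exact one. Zhang et al.\ \cite{zhang} developed it for SFM in their method IAES. Their main theorem places $w^*$ in the intersection of a ball, a hyperplane and an $\ell_1$ shell. They regard this intersection as too complicated to optimize over, and test the signs of the coordinates on two relaxations of it. The RYU ball of Tran et al.\ \cite{ryu}, which subsumes the earlier safe balls for a broad class of convex problems, applies here too and at least halves the squared radius. Moondra et al.\ \cite{mmg} use Euclidean distance bounds to infer tight sets of projections onto base polytopes. On the combinatorial side, it is classical to fix an element whose entry in a base is large compared with a duality gap \cite{iff,dvz}, and Iyer et al.\ \cite{ijb} prune the lattice of minimizers with additional function evaluations. None of these works determines how much can be inferred from the data that a screening step already holds.

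In this paper we answer that question. The data are a base and the values of $F$ on the chain of level sets of the primal iterate; these values are computed whenever the primal objective is evaluated. First, we describe exactly the vectors that can be the optimum $w^*$ given the data (Theorem~\ref{thm:region}). No smaller region is safe. Second, and this is our main result, we compute the bounding box of this region to within any fixed fraction of the radius of the ball of \cite{zhang}, in $O(p\log p)$ operations (Theorem~\ref{thm:box}). Third, we derive screening rules that are never weaker than those of IAES and are optimal up to a chosen margin (Theorems~\ref{thm:closed} and~\ref{thm:rule}). Finally, we show that the gain can be all $p$ elements, and that a margin is computationally necessary (Theorems~\ref{thm:sep} and~\ref{thm:hard}).

Several tools come from earlier work. Submodular extensions of partially known functions are studied in \cite{sv,bk}. The expression of the proximal gap as an integral of discrete gaps is from \cite[Chapter~8]{bach}. Our dynamic program is rounded in the manner of approximation schemes for knapsack \cite{ik}. All proofs are given in the appendix.

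\textbf{Notations:} Let $V=\{1,\dots,p\}$ and $(i,k]=\{i+1,\dots,k\}$. For $x\in\R^p$ we write $x(A)=\sum_{j\in A}x_j$ and $\{x>\alpha\}=\{j:x_j>\alpha\}$. The vectors $x^+=\max(x,0)$ and $x^-=\min(x,0)$ are defined componentwise. The unit vectors are $e_j$, the all-ones vector is $\one$, and $\one[\cdot]$ is an indicator. All set functions vanish at $\emptyset$. Upper bounds on running time count arithmetic operations, comparisons and roundings to an integer.

\section{Basics and Motivations}

We recall the link between SFM and its proximal problem, state the known estimates, and define the best possible one.

A function $H:2^V\to\R$ is submodular if $H(X)+H(Y)\ge H(X\cup Y)+H(X\cap Y)$ for all $X,Y$. Its base polytope is
\[
B(H)=\{x\in\R^p: x(V)=H(V),\ x(X)\le H(X)\text{ for all }X\subseteq V\},
\]
and its Lov\'asz extension is $h(w)=\max_{x\in B(H)}\langle w,x\rangle$. The problems
\[
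\min_{w\in\R^p}\ h(w)+\tfrac12\|w\|_2^2
\qquad\text{and}\qquad
\max_{x\in B(H)}\ -\tfrac12\|x\|_2^2
\]
are dual to each other. We denote the primal optimum by $w^*(H)$; the dual optimum is $-w^*(H)$. For an ordering $\pi$ of $V$, the greedy vector $q^\pi$ assigns to each element its marginal value with respect to the set of its predecessors.

\begin{theorem}[Standard facts \cite{fujishige,bach}]\label{thm:std}
Let $H$ be submodular.

\textup{(i)} Every $q^\pi$ lies in $B(H)$. If $w$ is nonincreasing along $\pi$, then $h(w)=\langle w,q^\pi\rangle$.

\textup{(ii)} $w=w^*(H)$ if and only if $-w\in B(H)$ and $h(w)=-\|w\|_2^2$.

\textup{(iii)} For each $\alpha\in\R$, the smallest and the largest minimizer of $H(X)+\alpha|X|$ are $\{w^*(H)>\alpha\}$ and $\{w^*(H)\ge\alpha\}$.
\end{theorem}

An element is \emph{active} if it lies in every minimizer of $F$, and \emph{inactive} if it lies in none. By (iii), these conditions mean $w^*_j(F)>0$ and $w^*_j(F)<0$.

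Fix a primal point $\hat w\in\R^p$ and a base $s\in B(F)$. Number the elements so that $\hat w_1\ge\dots\ge\hat w_p$, and put
\[
C_k=\{1,\dots,k\},\qquad q_k=F(C_k)-F(C_{k-1}),\qquad \delta_k=q(C_k)-s(C_k).
\]
Then $\delta_k\ge0$ and $\delta_0=\delta_p=0$. The duality gap is
\[
G=\langle q,\hat w\rangle+\tfrac12\|\hat w\|_2^2+\tfrac12\|s\|_2^2 .
\]

\begin{theorem}[{\cite[Theorem~3]{zhang} and \cite[Theorem~4.1]{ryu}}]\label{thm:known}
For every $C\subseteq V$, the optimum $w^*(F)$ belongs to $\cW=\cB\cap\Omega\cap\mathcal P$ and to the RYU ball $\cR$, where
\begin{align*}
\cB&=\{w:\|w-\hat w\|_2\le\sqrt{2G}\},\qquad \mathcal P=\{w:w(V)=-F(V)\},\\
\Omega&=\{w:F(V)-2F(C)\le\|w\|_1\le\|s\|_1\},\\
\cR&=\{w:\|w-\tfrac12(\hat w-s)\|_2^2\le G-\tfrac14\|\hat w+s\|_2^2\}.
\end{align*}
\end{theorem}

In IAES the set $C$ is one of the $C_k$ \cite[Remark~1]{zhang}. The regions above retain only a few numbers from the whole chain of values. To measure what this loses, we consider all functions that could have produced the data.

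\begin{definition}
Let $\cF$ be the set of submodular functions $H$ such that $s\in B(H)$ and $H(C_k)=q(C_k)$ for all $k$. Define
\[
\Ws=\{w^*(H):H\in\cF\},\qquad L_j=\inf_{w\in\Ws}w_j,\qquad U_j=\sup_{w\in\Ws}w_j .
\]
\end{definition}

A region or a rule that depends only on $(\hat w,s,q)$, and is valid for every submodular function, must be valid for all of $\cF$. Hence $\Ws$ is the smallest safe region. We will see that $L_j$ and $U_j$ are attained, so the strongest safe rule is
\begin{equation}
L_j>0\ \Rightarrow\ j\text{ is active},\qquad U_j<0\ \Rightarrow\ j\text{ is inactive}. \tag{OPT}\label{eq:opt}
\end{equation}
The definition ranges over functions with $2^p$ values and gives no algorithm. We therefore proceed in two steps.\\
\textbf{Step 1:} Describe $\Ws$ explicitly and approximate $L$ and $U$.\\
\textbf{Step 2:} Turn the description into fast rules that approach \eqref{eq:opt}.

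\section{The Proposed Element Screening Method}

Section~\ref{sec:est} carries out Step 1 and Section~\ref{sec:rules} carries out Step 2. Section~\ref{sec:frame} combines the rules with a solver.

\subsection{Optimum Estimation}\label{sec:est}

The smallest safe region is described by two flows along the chain.

\begin{theorem}\label{thm:region}
\textup{(i)} A vector $w$ belongs to $\Ws$ if and only if there are numbers $\phi_{ab},\psi_{ab}\ge0$, indexed by $1\le a<b\le p$, such that
\begin{gather}
q-s=\sum_{a<b}\phi_{ab}(e_a-e_b),\qquad q+w=\sum_{a<b}\psi_{ab}(e_a-e_b),\label{eq:flow}\\
\psi_{ab}=0\ \text{ if }w_a>w_b,\qquad \psi_{ab}\ge\phi_{ab}\ \text{ if }w_a<w_b.\label{eq:compl}
\end{gather}

\textup{(ii)} Each point of $\Ws$ is the optimum for some $H\in\cF$ that is a modular function plus a directed cut function.

\textup{(iii)} If $C$ is one of the $C_k$, then $w^*(F)\in\Ws\subseteq\cW\cap\cR$.
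\end{theorem}

Thus membership in $\Ws$ is a linear feasibility problem of size $O(p^2)$. By (ii), it would not help to know that $F$ is a directed graph cut energy.

\begin{remark}
If $F(C)$ is known for a set $C$ outside the chain, intersect $\Ws$ with $\{w:\|w\|_1\ge F(V)-2F(C)\}$. This is the only constraint in Theorem~\ref{thm:known} that involves $C$, so the result is again a safe subset of $\cW\cap\cR$.
\end{remark}

Conditions \eqref{eq:compl} depend on the order of the coordinates of $w$, so they do not give a linear program for $L_j$. We use a second description, in which two numbers are carried along the chain. Given a level $\alpha\in\R$ and a set $N\subseteq V$, define the \emph{trajectory} of $N$ by $(y_0,z_0)=(0,0)$ and
\begin{equation}\label{eq:traj}
(y_k,z_k)=
\begin{cases}
\big(\min\{y_{k-1}+s_k,\ z_{k-1}+q_k\}+\alpha,\ \ z_{k-1}+q_k+\alpha\big),&k\in N,\\
\big(y_{k-1},\ \ \min\{z_{k-1},\ y_{k-1}+\delta_k\}\big),&k\notin N.
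\end{cases}
\end{equation}
Call $N$ \emph{$\alpha$-admissible} if $z_k\ge0$ for every $k$.

\begin{lemma}\label{lem:crit}
\textup{(i)} If $w\in\Ws$, then $\{w\le\alpha\}$ is $\alpha$-admissible.

\textup{(ii)} If $N$ is $\alpha$-admissible, then $N\subseteq\{w\le\alpha\}$ for some $w\in\Ws$.

\textup{(iii)} The values $L_j$ and $U_j$ are attained, and $L_j\le\alpha$ if and only if $j$ lies in an $\alpha$-admissible set.
\end{lemma}

We search for admissible sets by dynamic programming. The cost is governed by the discrete gap at level $\alpha$,
\[
\Gamma(\alpha)=\min_{0\le k\le p}\{q(C_k)+\alpha k\}-(s+\alpha\one)^-(V)\ \ge\ 0 .
\]
For the sets in Lemma~\ref{lem:crit}(i), the number $y_k$ stays in a known window of width $\Gamma(\alpha)$. Moreover, rounding $y_k$ up to a grid of mesh $\eps$ is paid for by raising the level by $\eps$. The rounding errors therefore do not add up over the $p$ steps.

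\begin{lemma}\label{lem:dp}
Given $\alpha\in\R$ and $\eps>0$, one can compute in $O(p+p\,\Gamma(\alpha)/\eps)$ operations a set $E(\alpha,\eps)$ with
\[
\{L>\alpha+\eps\}\subseteq E(\alpha,\eps)\subseteq\{L>\alpha\}.
\]
\end{lemma}

The next lemma collects two known facts (see \cite{iff} and \cite[Chapter~8]{bach}) in the form we need. The first handles the levels at which $\Gamma$ is small. The second limits the total work at all other levels.

\begin{lemma}\label{lem:gap}
\textup{(i)} If $s_j+\alpha<-\Gamma(\alpha)$, then $L_j>\alpha$. If $s_j+\alpha>\Gamma(\alpha)$, then $U_j<\alpha$.

\textup{(ii)} $\int_{\R}\Gamma(\alpha)\,d\alpha\le G$.
\end{lemma}

These lemmas lead to our main result.

\begin{theorem}\label{thm:box}
Given $(\hat w,s,q)$ and $\eta\in(0,1]$, a deterministic algorithm computes $\ell,u\in\R^p$ such that, for all $j\in V$,
\[
L_j-\eta\sqrt{2G}\ \le\ \ell_j\ \le\ L_j\ \le\ w_j^*(F)\ \le\ U_j\ \le\ u_j\ \le\ U_j+\eta\sqrt{2G}.
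\]
It uses $O(p\log p+p/\eta^2)$ operations in total and does not evaluate $F$.
\end{theorem}

With $\eta$ of order $1/\sqrt{\log p}$, the cost is that of sorting $\hat w$. The excess over the best possible intervals is then a vanishing fraction of the radius of $\cB$.

\subsection{Inactive and Active Element Screening}\label{sec:rules}

We give two pairs of rules. The first has a closed form and subsumes every sign test on the regions of Theorem~\ref{thm:known}. The second approaches \eqref{eq:opt}.

\subsubsection{Screening based on the slacks $\delta_k$}

The first pair applies the classical discrete gap test to each prefix and each suffix of the chain. The substance of the theorem is the comparison in part (ii).

\begin{theorem}\label{thm:closed}
Let $C\subseteq V$ be any set whose value is known, and let $\gamma=F(C)-s^-(V)$.

\textup{(i)} The following rules are safe, and take $O(p)$ operations for all $j$ together:
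\begin{align}
-s_j&>\min\Big\{\gamma,\ \min_{j\le k\le p}\big(\delta_k+s^+(C_k)\big)\Big\}\ \Rightarrow\ j\text{ is active},\tag{A1}\label{eq:A1}\\
s_j&>\min\Big\{\gamma,\ \min_{0\le k<j}\big(\delta_k-s^-(V\setminus C_k)\big)\Big\}\ \Rightarrow\ j\text{ is inactive}.\tag{I1}\label{eq:I1}
\end{align}

\textup{(ii)} If $w_j>0$ on all of $\cW\cap\cR$, then \eqref{eq:A1} applies to $j$. If $w_j<0$ on all of $\cW\cap\cR$, then \eqref{eq:I1} applies to $j$.
\end{theorem}

In particular, these rules decide every element that is decided by the four rules of \cite[Theorems~4 and~5]{zhang}. This remains true if those rules are replaced by exact optimization over $\cW$.

\subsubsection{Screening based on $\Ws$}

The signs of $\ell$ and $u$ in Theorem~\ref{thm:box} already give a rule. For screening alone, one level on each side of zero is enough.

\begin{theorem}\label{thm:rule}
For each $\eps>0$ one can compute sets $E_+$ and $E_-$ with
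\[
\{L>\eps\}\subseteq E_+\subseteq\{L>0\},\qquad \{U<-\eps\}\subseteq E_-\subseteq\{U<0\},
\]
in $O\big(p\log p+p\min\{\Gamma(0)/\eps,\ G/\eps^2\}\big)$ operations. The following rules are therefore safe:
\begin{align}
j\in E_+&\ \Rightarrow\ j\text{ is active},\tag{A2}\label{eq:A2}\\
j\in E_-&\ \Rightarrow\ j\text{ is inactive}.\tag{I2}\label{eq:I2}
\end{align}
\end{theorem}

\subsection{The Proposed Screening Framework}\label{sec:frame}

Algorithm~\ref{alg:step} can replace the screening step in the outer loop of IAES. The reduction in its last line is that of \cite[Lemma~1]{zhang}.

\begin{algorithm}[htb]
\caption{One screening step}\label{alg:step}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\hat w$, $s$, $q$, the best known set $C$ with its value, and $\eta\in(0,1]$.
\STATE Compute $\delta$ and $G$. If $G=0$, return the minimizer $\{\hat w>0\}$.
\STATE Apply \eqref{eq:A1} and \eqref{eq:I1}.
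\STATE Apply \eqref{eq:A2} and \eqref{eq:I2} with $\eps=\eta\sqrt{2G}$.
\STATE Let $S_+$ and $S_-$ be the sets of elements found active and inactive.
\STATE Continue with $X\mapsto F(S_+\cup X)-F(S_+)$ on $V\setminus(S_+\cup S_-)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The step preserves all minimizers for every choice of $\eta$. The parameter affects only the cost and the number of elements decided.
\end{remark}

\begin{remark}
Our optimality and dominance statements compare rules on the data of one step. A rule that makes new evaluations, as in \cite{ijb}, or that stores the chains of earlier iterations, has more information and may decide other elements.
\end{remark}

\section{Separation and Lower Bounds}

We assess the method by two explicit constructions. We report no numerical experiments and make no claim about the total running time of a particular solver.

\subsection{Separation from the Earlier Regions}

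Since $q$ is itself a base, one might hope to match $\Ws$ by a line search between $s$ and $q$, followed by isotonic refinement of $\hat w$ and an application of Theorem~\ref{thm:known}. This fails even for the usual choice $\hat w=-s$.

\begin{theorem}\label{thm:sep}
For infinitely many $p$ there are a submodular function $F$ and a base $s$ such that, with $\hat w=-s$, the following hold.

\textup{(i)} $\Ws\subseteq[1,2]^p$. Rule \eqref{eq:A2} with $\eps=1/2$ decides all elements in $O(p^2)$ operations.

\textup{(ii)} The radius of $\cB$ is at least $\sqrt{p/42}$. No element is decided by \eqref{eq:A1}, by \eqref{eq:I1}, or by a sign test on $\cW\cap\cR$, for any $C$.

\textup{(iii)} Part \textup{(ii)} remains true if $s$ is replaced by any point of the segment $[s,q]$ and $\hat w$ by any nonincreasing vector, with the chain kept fixed.
\end{theorem}

\subsection{Hardness of Exact Screening}

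SFM is solvable in polynomial time, but deciding what the data of one step imply is hard. Below, running times are measured in bit operations, and SETH is the Strong Exponential Time Hypothesis.

\begin{theorem}\label{thm:hard}
The following hold for integer data with $\hat w=-s$.

\textup{(i)} Deciding whether $L_j>0$ is coNP-complete.

\textup{(ii)} Unless $\mathrm P=\mathrm{NP}$, the guarantee of Theorem~\ref{thm:box} cannot be met in time polynomial in the input length and $\log(1/\eta)$.

\textup{(iii)} Under SETH, there is no $c\in(0,1)$ for which a set $E_+$ as in Theorem~\ref{thm:rule} can be computed in time $(1+\Gamma(0)/\eps)^{1-c}$ times a polynomial in the input length.
\end{theorem}

By (iii), the exponent of $\Gamma(0)/\eps$ in Theorem~\ref{thm:rule} is optimal under SETH.

\section{Conclusion}

We determined the smallest safe region for SFM given one base and one chain of values, and approximated its bounding box in nearly linear time. The resulting rules subsume those of IAES and are optimal up to a margin, whose removal is coNP-hard. It remains to be seen how much time they save in practical solvers.

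\appendix
\section{Appendix}

\subsection{Three Elementary Constructions}\label{app:pre}

\emph{Shift.} Replacing each $H(X)$ by $H(X)+\alpha|X|$ adds $\alpha\one$ to $q$ and $s$, subtracts $\alpha\one$ from $w^*(H)$, and leaves $\delta$ unchanged. It turns the trajectories and the gap $\Gamma$ at level $\alpha$ into those at level $0$.

\emph{Reflection.} The function $\tilde H(X)=H(V\setminus X)-H(V)$ is submodular and $B(\tilde H)=-B(H)$, so $w^*(\tilde H)=-w^*(H)$. The data become $(-\hat w,-s,-q)$ with the order of $V$ reversed. The new chain consists of the sets $V\setminus C_k$, with slacks $\delta_k$, and $C$ is replaced by $V\setminus C$. The numbers $G$, $\Gamma(0)$ and $\gamma$ do not change, and the new vector $L$ is $-U$. It therefore suffices to prove our statements about $L$ and about active elements.

\emph{Cut functions.} For numbers $\mu_{ab}\ge0$, $a<b$, let
\[
H_\mu(X)=q(X)+\sum_{a<b}\mu_{ab}\,\one[b\in X,\ a\notin X].
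\]
This function is submodular and agrees with $q$ on the chain. Its Lov\'asz extension is $\langle q,w\rangle+\sum_{a<b}\mu_{ab}(w_b-w_a)^+$. Since $\one[b\in X]-\one[a\in X]\le\one[b\in X,\ a\notin X]$,
\begin{equation}\label{eq:cut}
q-\sum_{a<b}\phi_{ab}(e_a-e_b)\in B(H_\mu)\qquad\text{whenever }0\le\phi\le\mu .
\end{equation}
If $\delta_p=0$, then $q-s=\sum_{k<p}\delta_k(e_k-e_{k+1})$. Taking $\mu_{k,k+1}=\delta_k$ shows that every pair $(s,q)$ with $\delta\ge0$ and $\delta_p=0$ comes from a submodular function.

\subsection{Proof of Theorem~\ref{thm:region}}

Suppose that \eqref{eq:flow} and \eqref{eq:compl} hold, and put $\mu=\max(\phi,\psi)$. By \eqref{eq:cut}, both $s$ and $-w$ are bases of $H_\mu$. In particular $H_\mu\in\cF$. By \eqref{eq:compl}, we have $\mu_{ab}(w_b-w_a)^+=\psi_{ab}(w_b-w_a)$ for all $a<b$. The Lov\'asz extension of $H_\mu$ at $w$ is therefore
\[
\Big\langle q-\sum_{a<b}\psi_{ab}(e_a-e_b),\ w\Big\rangle=-\|w\|_2^2 .
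\]
Theorem~\ref{thm:std}(ii) gives $w=w^*(H_\mu)$. This proves sufficiency in (i). Together with necessity it will also prove (ii).

For necessity, let $w=w^*(H)$ with $H\in\cF$. Let $K_<$, $K_=$ and $K_\ge$ be the cones generated by the vectors $e_a-e_b$ with $a<b$ and, respectively, $w_a<w_b$, $w_a=w_b$ and $w_a\ge w_b$. Let $\Pi$ be the set of orderings in which $a$ precedes $b$ whenever $a<b$ and $w_a\ge w_b$. It contains the natural ordering, whose greedy vector for $H$ is $q$. It also contains the ordering $\tau$ by decreasing $w$, with ties broken by increasing index.

\emph{Step 1: for $\pi\in\Pi$, both $q-q^\pi$ and $q^\pi-q^\tau$ lie in $K_<$.}
Suppose that $a$ immediately precedes $b$ in some ordering, and let $S$ be the set of predecessors of $a$. Swapping $a$ and $b$ subtracts from the greedy vector the multiple
\[
\big(H(S\cup\{a\})+H(S\cup\{b\})-H(S\cup\{a,b\})-H(S)\big)\,(e_a-e_b),
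\]
whose coefficient is nonnegative. Any ordering can be turned into any other by adjacent swaps that reverse, once each, exactly the pairs on which the two disagree. Two members of $\Pi$ can disagree only on pairs $a<b$ with $w_a<w_b$. For such a pair, $a$ comes first in the natural ordering and $b$ comes first in $\tau$. Hence each swap from the natural ordering to $\pi$, and from $\pi$ to $\tau$, subtracts an element of $K_<$.

\emph{Step 2: $q^\tau+w\in K_=$.}
Let $\theta_l=(q^\tau+w)(\{\tau_1,\dots,\tau_l\})$. Since $-w\in B(H)$, we have $\theta_l\ge0$ and $\theta_p=0$. Thus
\[
q^\tau+w=\sum_{l<p}\theta_l(e_{\tau_l}-e_{\tau_{l+1}}).
\]
The inner product of this vector with $w$ is $0$ by Theorem~\ref{thm:std}(i) and (ii). So $\theta_l>0$ forces $w_{\tau_l}=w_{\tau_{l+1}}$, and in that case $\tau_l<\tau_{l+1}$.

\emph{Step 3: some $t\in Q:=\operatorname{conv}\{q^\pi:\pi\in\Pi\}$ satisfies $t-s\in K_\ge$.}
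Otherwise $s$ lies outside the polyhedron $Q-K_\ge$, and there is a vector $c$ with $\langle c,s\rangle>\sup_{x\in Q-K_\ge}\langle c,x\rangle$. The supremum is finite, so $c_a\ge c_b$ whenever $a<b$ and $w_a\ge w_b$. The ordering $\pi$ by decreasing $c$, with ties broken by increasing index, therefore lies in $\Pi$. But $s\in B(H)$ gives $\langle c,s\rangle\le\langle c,q^\pi\rangle$, a contradiction.

By Step 1 and convexity, $q-t$ and $t-q^\tau$ lie in $K_<$. Write
\[
q-s=(q-t)+(t-s),\qquad q+w=(q-t)+(t-q^\tau)+(q^\tau+w).
\]
Expand each bracket in the generators of its cone, using the same expansion of $q-t$ both times. The resulting coefficients satisfy \eqref{eq:flow} and \eqref{eq:compl}.

For (iii), note that $F\in\cF$ and that all $H\in\cF$ share the values $G$, $H(V)$ and $H(C)$. Apply Theorem~\ref{thm:known} to each $H$. \qed

\subsection{Proof of Lemma~\ref{lem:crit}}

For (i) and (ii) we shift so that $\alpha=0$. Fix $N$, with trajectory $(y_k,z_k)$. We first show that $z$ is the componentwise largest sequence with $z_0=0$ that satisfies, for all $0\le i\le k\le p$,
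\begin{equation}\label{eq:diff}
z_k-z_i\le q(N\cap(i,k]),\qquad z_k-z_i\le s(N\cap(i,k])+\delta_k .
\end{equation}

Induction on \eqref{eq:traj}, using $\delta_k=\delta_{k-1}+q_k-s_k\ge0$, gives
\begin{equation}\label{eq:inv}
y_k\le z_k\le y_k+\delta_k,\qquad y_k-y_{k-1}\le s_k\one[k\in N],\qquad z_k-z_{k-1}\le q_k\one[k\in N].
\end{equation}
Summing the last inequality gives the first half of \eqref{eq:diff}. The second half follows from $z_k-z_i\le y_k+\delta_k-y_i$.

Now let $Z$ be any sequence with $Z_0=0$ that satisfies \eqref{eq:diff}. Put $Y_k=\min_{i\le k}\{Z_i+s(N\cap(i,k])\}$. Then $Y_0=0$ and
\[
Y_k=\min\{Y_{k-1}+s_k\one[k\in N],\ Z_k\},\qquad Z_k\le\min\{Z_{k-1}+q_k\one[k\in N],\ Y_k+\delta_k\}.
\]
Comparing with the two cases of \eqref{eq:traj} gives $Y_k\le y_k$ and $Z_k\le z_k$ by induction. This proves the claim.

Let $A=V\setminus N$. For $i\le k$ define
\[
X_{ik}=(N\cap C_i)\cup(A\cap C_k)=C_k\setminus(N\cap(i,k]).
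\]
In this notation \eqref{eq:diff} is equivalent to
\begin{equation}\label{eq:diff2}
q(C_k)-z_k+z_i\ \ge\ \max\{q(X_{ik}),\ s(X_{ik})\}.
\end{equation}

(i) Let $w=w^*(H)$ with $H\in\cF$, and let $N=\{w\le0\}$. Then $A$ minimizes $H$, so $Z_k:=H(A\cup C_k)-H(A)\ge0$. The sets $A\cup C_i$ and $C_k$ have union $A\cup C_k$ and intersection $X_{ik}$. By submodularity,
\[
q(C_k)-Z_k+Z_i\ge H(X_{ik}).
\]
Both $q$ and $s$ are bases of $H$, so $Z$ satisfies \eqref{eq:diff2}. Hence $z_k\ge Z_k\ge0$, and $N$ is admissible.

We record one more property of this trajectory. Since $\delta_p=0$,
\[
y_p=z_p\ge Z_p=H(V)-\min H\ge s(V)-\min_kq(C_k)=s^+(V)-\Gamma(0).
\]
By \eqref{eq:inv}, each increment $y_k-y_{k-1}$ is at most $s_k^+$. Summing from either end yields
\begin{equation}\label{eq:window}
s^+(C_k)-\Gamma(0)\ \le\ y_k\ \le\ s^+(C_k)\qquad(0\le k\le p).
\end{equation}

(ii) Let $N$ be admissible. Put $g(i,k)=q(C_k)-z_k+z_i$ and $M=\max\{\|q\|_\infty,\|s\|_\infty\}$, and define
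\[
H(X)=\min_{0\le i\le k\le p}\big\{g(i,k)+M\,|X\triangle X_{ik}|\big\}.
\]
We check submodularity by the usual argument for partial minimization \cite{topkis}. Let $(i,k)$ and $(i',k')$ attain the minimum for $X$ and $X'$. Use their componentwise maximum for $X\cup X'$ and their componentwise minimum for $X\cap X'$. Both pairs are allowed, and the associated sets are $X_{ik}\cup X_{i'k'}$ and $X_{ik}\cap X_{i'k'}$. The sum of the two $g$-terms is unchanged, because $g$ is a function of $i$ plus a function of $k$. The sum of the two penalties does not increase, because for all sets
\[
|(X\cup X')\triangle(S\cup S')|+|(X\cap X')\triangle(S\cap S')|\le|X\triangle S|+|X'\triangle S'| ,
\]
as one verifies element by element. So $H$ is submodular.

By \eqref{eq:diff2} and the choice of $M$, we have $H(X)\ge\max\{q(X),s(X)\}$ for every $X$. The pair $(k,k)$ gives $H(C_k)\le q(C_k)$. Hence $H\in\cF$.

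Let $X\supseteq A$. For every pair $(i,k)$, admissibility gives $g(i,k)\ge g(0,k)$, and
\[
|X\triangle X_{ik}|\ge|A\setminus C_k|=|A\triangle X_{0k}| .
\]
Thus $H(X)\ge H(A)$. If $A^*$ is the smallest minimizer of $H$, it follows that
\[
H(A\cap A^*)\le H(A^*)+H(A)-H(A\cup A^*)\le H(A^*).
\]
So $A^*\subseteq A$. By Theorem~\ref{thm:std}(iii), $w^*(H)\le0$ on $N$.

(iii) By (i) and (ii), some $w\in\Ws$ has $w_j\le\alpha$ exactly when $j$ lies in an $\alpha$-admissible set. There are finitely many sets $N$, and each trajectory is continuous in $\alpha$. The set of such levels $\alpha$ is therefore closed. Since $\emptyset\ne\Ws\subseteq\cB$, the number $L_j$ is finite, and so it is attained. Reflection gives the same for $U_j$. \qed

\subsection{Proof of Lemma~\ref{lem:dp}}

Shift so that $\alpha=0$, and let
\[
\cY_k=\eps\mathbb Z\cap\big[s^+(C_k)-\Gamma(0),\ s^+(C_k)+\eps\big].
\]
Then $|\cY_k|\le\Gamma(0)/\eps+2$. A \emph{state} at time $k$ is a pair in $\cY_k\times[0,\infty)$. A \emph{walk} is a sequence of states at times $0,\dots,p$ that starts at $(0,0)$, and whose $k$-th step $(y,z)\to(y',z')$ is labelled in one of two ways:
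\begin{align*}
\text{take }k:&\quad y'\le\min\{y+s_k,\ z+q_k\}+\eps,\quad z'\le z+q_k;\\
\text{skip }k:&\quad y'=y,\quad z'\le\min\{z,\ y+\delta_k\}.
\end{align*}
Let $E(0,\eps)$ be the set of elements that no walk takes.

\emph{Correctness.} Suppose that $L_j\le0$. Choose $w\in\Ws$ with $w_j\le0$, and let $(y_k,z_k)$ be the trajectory of $N=\{w\le0\}$ at level $0$. The pairs $(\eps\lceil y_k/\eps\rceil,z_k)$ are states by Lemma~\ref{lem:crit}(i) and \eqref{eq:window}. By \eqref{eq:traj} they form a walk that takes the elements of $N$. Hence $j\notin E(0,\eps)$.

Conversely, suppose that a walk takes exactly the elements of a set $N\ni j$. Both maps in \eqref{eq:traj} are nondecreasing in each argument. By induction, the walk is componentwise at most the trajectory of $N$ at level $\eps$. So $N$ is $\eps$-admissible, and $L_j\le\eps$.

\emph{Forward pass.} Let $\Phi_k(y)$ be the largest $z$ such that the state $(y,z)$ is reachable at time $k$, and $-\infty$ if there is none. Thus $\Phi_0(0)=0$ and $\Phi_0=-\infty$ elsewhere. For $y'\in\cY_k$ put
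\[
T_k(y')=q_k+\max\{\Phi_{k-1}(y):y\ge y'-s_k-\eps\}.
\]
There are two candidates for $\Phi_k(y')$. Skipping gives $\min\{\Phi_{k-1}(y'),\ y'+\delta_k\}$. Taking gives $T_k(y')$, provided that $T_k(y')\ge y'-\eps$. The value $\Phi_k(y')$ is the largest nonnegative candidate, if one exists.

\emph{Backward pass.} Let $\Psi_k(y)$ be the least $z$ such that the remaining steps can be completed from the state $(y,z)$ at time $k$, and $+\infty$ if there is none. They can then also be completed from any larger $z$. We have $\Psi_p=0$ on $\cY_p$. Put $R_k(y')=\max\{\Psi_k(y'),\ y'-\eps\}$. For $y\in\cY_{k-1}$, the value $\Psi_{k-1}(y)$ is the smaller of two candidates. Skipping gives $\Psi_k(y)$, provided that $\Psi_k(y)\le y+\delta_k$. Taking gives
\[
\max\big\{0,\ \min\{R_k(y'):y'\le y+s_k+\eps\}-q_k\big\}.
\]

Some walk takes $k$ if and only if $T_k(y')\ge R_k(y')$ for some $y'\in\cY_k$. With the suffix maxima of $\Phi_{k-1}$ and the prefix minima of $R_k$ tabulated, each entry costs $O(1)$ operations. The total is $O(p+p\,\Gamma(0)/\eps)$. \qed

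\subsection{Proof of Lemma~\ref{lem:gap}}

(i) Shift so that $\alpha=0$. If $A$ minimizes some $H\in\cF$, then $s(A)\le H(A)\le\min_kq(C_k)$. Hence
\[
s^+(A)-s^-(V\setminus A)=s(A)-s^-(V)\le\Gamma(0).
\]
Both terms on the left are nonnegative. So $s_j<-\Gamma(0)$ forces $j\in A$, and $s_j>\Gamma(0)$ forces $j\notin A$. Now use Theorem~\ref{thm:std}(iii) and the attainment of $L_j$ and $U_j$.

(ii) The set $\{\hat w>\alpha\}$ belongs to the chain, so it can be used in the minimum that defines $\Gamma(\alpha)$. For $r>\max\{\|\hat w\|_\infty,\|s\|_\infty\}$ this gives
\begin{align*}
\int_{-r}^{r}\Gamma(\alpha)\,d\alpha
&\le\sum_j\Big(\int_{-r}^{\hat w_j}(q_j+\alpha)\,d\alpha-\int_{-r}^{-s_j}(s_j+\alpha)\,d\alpha\Big)\\
&=\sum_j\big(q_j\hat w_j+\tfrac12\hat w_j^2+\tfrac12s_j^2+r(q_j-s_j)\big)=G,
\end{align*}
because $q(V)=s(V)$. Let $r\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:box}}

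If $G=0$, then $\Ws=\{\hat w\}$ and we return $\ell=u=\hat w$. Otherwise let $\eps=\eta\sqrt{2G}/7$. By reflection it suffices to compute $\ell$.

For $t\in\mathbb Z$, let $\alpha_t$ minimize $\Gamma$ on $[t\eps,(t+1)\eps]$. Call $t$ \emph{heavy} if $\Gamma(\alpha_t)>\eps$, and \emph{light} otherwise. Define
\[
E_t=\begin{cases}E(\alpha_t,\eps),&t\text{ heavy},\\ \{j:-s_j>(t+2)\eps\},&t\text{ light},\end{cases}
\qquad\qquad \ell_j=\eps\max\{t:j\in E_t\}.
\]

\emph{Safety.} If $j\in E_t$, then $L_j>\alpha_t\ge t\eps$. For heavy $t$ this is Lemma~\ref{lem:dp}. For light $t$ we have $s_j+\alpha_t<-\eps\le-\Gamma(\alpha_t)$, and Lemma~\ref{lem:gap}(i) applies. Hence $\ell_j\le L_j$.

\emph{Accuracy.} Choose $t$ with $(t+2)\eps<L_j\le(t+3)\eps$. If one of $t$ and $t-4$ is heavy, then $j$ lies in the corresponding set by Lemma~\ref{lem:dp}. Suppose that both are light. Since $U_j\ge L_j>\alpha_t$, Lemma~\ref{lem:gap}(i) gives $s_j+\alpha_t\le\Gamma(\alpha_t)\le\eps$. Thus $-s_j\ge(t-1)\eps>(t-2)\eps$, and $j\in E_{t-4}$. In all cases $\ell_j$ is well defined, and
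\[
\ell_j\ge(t-4)\eps\ge L_j-7\eps=L_j-\eta\sqrt{2G}.
\]

\emph{Cost.} By Lemma~\ref{lem:gap}(ii),
\[
\#\{t\text{ heavy}\}\le\sum_{t\text{ heavy}}\frac{\Gamma(\alpha_t)}{\eps}\le\frac{G}{\eps^2}=\frac{49}{2\eta^2}.
\]
So all calls to Lemma~\ref{lem:dp} together cost $O(p/\eta^2)$.

The function $\Gamma$ is continuous and piecewise linear with $O(p)$ pieces, and it vanishes for large $|\alpha|$. We construct it in $O(p\log p)$ operations by sorting $s$ and computing the lower envelope of $p+1$ lines. One sweep finds the $O(p)$ maximal intervals on which $\Gamma>\eps$. The heavy indices are those whose grid cell lies inside such an interval, so they can be listed in $O(p+1/\eta^2)$ operations. Each corresponding $\alpha_t$ takes $O(p)$ operations.

Finally, for each $j$, we find the largest light $t$ with $(t+2)\eps<-s_j$ by starting from the largest integer that satisfies this inequality and stepping down past heavy indices. This takes $O(1/\eta^2)$ operations per element. \qed

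\subsection{Proof of Theorem~\ref{thm:closed}}

By reflection we treat only \eqref{eq:A1}. Write $\sigma_k=s^+(C_k)$, so that $\delta_k+\sigma_k=F(C_k)-s^-(C_k)$.

(i) Suppose that a minimizer $A$ of $F$ omits $j$, and let $k\ge j$. Since $F(A\cup C_k)\ge F(A)$, submodularity gives $F(A\cap C_k)\le F(C_k)$. Therefore
\[
s^-(C_k)-s_j\le s^-(C_k\setminus\{j\})\le s(A\cap C_k)\le F(C_k),
\]
that is, $-s_j\le\delta_k+\sigma_k$. In the same way, $s^-(V)-s_j\le s(A)\le F(C)$ gives $-s_j\le\gamma$. So \eqref{eq:A1} does not apply to $j$. All thresholds are obtained from prefix sums and suffix minima.

(ii) Suppose that \eqref{eq:A1} does not apply to $j$. We construct a submodular function $H$ such that
\begin{equation}\label{eq:wit}
s\in B(H),\qquad H(C_k)\le F(C_k)\ \text{ for all }k,\qquad \min H\le F(C),\qquad w_j^*(H)\le0 .
\end{equation}
If $s_j\ge0$, take $H(X)=s(X)$. Otherwise let $\lambda=-s_j>0$. Then $\lambda\le\gamma$, and $\lambda\le\delta_k+\sigma_k$ for $k\ge j$. In particular $\lambda\le\sigma_p$. Put $m_i=\min\{\sigma_i,\lambda\}-\min\{\sigma_{i-1},\lambda\}$, so that $0\le m\le s^+$ and $m(V)=\lambda$. Define
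\[
H(X)=s(X)+\one[j\in X]\;m(V\setminus X).
\]
This is $s$ plus a directed cut function, so it is submodular and has $s$ as a base. The difference $H(C_k)-s(C_k)$ is $0$ for $k<j$, and it is $(\lambda-\sigma_k)^+\le\delta_k$ for $k\ge j$.

Every $X$ satisfies $H(X)\ge s^-(V)+\lambda$. This is immediate if $j\notin X$, and follows from $s(X)\ge s^-(V)+m(X)$ if $j\in X$. Equality holds for $X=\{s<0\}\setminus\{j\}$. Thus some minimizer omits $j$, and $\min H\le s^-(V)+\gamma=F(C)$. This proves \eqref{eq:wit}.

Since $H(V)=s(V)=F(V)$, we have
\[
h(\hat w)=\sum_{k<p}(\hat w_k-\hat w_{k+1})H(C_k)+\hat w_pH(V)\le\langle q,\hat w\rangle .
\]
So the gap of $(\hat w,s)$ for $H$ is at most $G$. Apply Theorem~\ref{thm:known} to $H$, with a minimizer of $H$ in the role of $C$. The resulting regions are contained in $\cW$ and $\cR$. Hence $w^*(H)$ is a point of $\cW\cap\cR$ whose $j$-th coordinate is not positive. \qed

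\subsection{Proof of Theorem~\ref{thm:rule}}

Construct $\Gamma$ as in the proof of Theorem~\ref{thm:box}, and let $\alpha$ minimize it on $[0,\eps/2]$. By Lemma~\ref{lem:gap}(ii), $\Gamma(\alpha)\le\min\{\Gamma(0),\ 2G/\eps\}$. Take $E_+=E(\alpha,\eps/2)$. Lemma~\ref{lem:dp} gives both the inclusions and the cost. Reflection gives $E_-$. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

Let $n\ge30$ and $p=42n-9$. Split $V$ into four consecutive groups, with the following entries. The last row describes the base $t=\lambda s+(1-\lambda)q$ for $\lambda\in[0,1]$.
\[
\begin{array}{c|cccc}
 & V_1&V_2&V_3&V_4\\ \hline
\text{size}&n+3&n&39n-12&n\\
s_j&-2&-2&-2&26\\
q_j&2&-6&-1&-13\\
t_j&2-4\lambda&4\lambda-6&-1-\lambda&39\lambda-13
\end{array}
\]
The slacks at the ends of the groups are $4n+12$, $12$, $39n$ and $0$. Also $\delta_1=4$, $\delta_2=8$, and $\delta_k\ge12$ for $3\le k<p$. By Section~\ref{app:pre}, the data come from a submodular function $F$. The vector $-s$ is nonincreasing.

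(i) Let $\alpha<1$, and suppose that a nonempty set $N$ is $\alpha$-admissible. We use \eqref{eq:diff} after shifting. It gives $0\le z_p\le(s+\alpha\one)(N)$, so $N$ meets $V_4$. With $m=2n+3$, it also gives
\[
z_p\le(s+\alpha\one)(N\cap C_m)+\delta_m+(q+\alpha\one)(N\setminus C_m)\le0+12+(\alpha-13)<0 .
\]
This is a contradiction, so $L_j\ge1$ for all $j$.

Every $H\in\cF$ satisfies $H(X)+2|X|\ge s(X)+2|X|\ge0$. Hence the empty set is a minimizer at level $2$, and $U_j\le2$ for all $j$. Finally $\Gamma(0)\le s^+(V)=26n$, which gives the cost by Theorem~\ref{thm:rule}.

(ii) and (iii) We use the base $t$, whose slacks are $\lambda\delta_k$. All elements are active, so no safe test declares one inactive. Since $V$ minimizes $F$, every $C$ gives $F(C)-t^-(V)\ge t^+(V)$. By Theorem~\ref{thm:closed}(ii), it therefore suffices to show that
\[
-t_j\le\lambda\delta_k+t^+(C_k)\qquad\text{for all }j\le k .
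\]

Suppose that $\lambda\le2/5$. The entries of $t$ on $V_1$ are at least $2/5$, which settles $j\in V_1$. For the other $j$ we have $t^+(C_k)\ge2(n+3)/5\ge13\ge-t_j$.

Suppose that $\lambda\ge2/5$. Then $-t_j\le22/5$ for every $j$. For $k\le2$ we have $-t_j=4\lambda-2\le\lambda\delta_k$. For $3\le k<p$ we have $\lambda\delta_k\ge24/5$. For $k=p$ we have $t^+(V)\ge t(V_4)\ge13n/5$.

It remains to bound the radius. In both cases $t$ has at least $n$ positive entries, while $w^*=w^*(F)\ge\one$. The point $-w^*$ is the projection of the origin onto $B(F)$. Hence, for any primal point, weak duality gives
\[
2G\ge\|t\|_2^2-\|w^*\|_2^2\ge\|t+w^*\|_2^2\ge n\ge p/42 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

By Lemma~\ref{lem:crit}, a $0$-admissible set containing $j$ certifies that $L_j\le0$, and it can be checked in polynomial time. So the problem in (i) is in coNP.

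We reduce from Subset Sum with positive integers and a target $T\ge1$. Discard the numbers larger than $T$, and then add the number $2T+1$. This does not change the answer. Call the resulting numbers $a_1\ge\dots\ge a_n$, and let $\Sigma>2T$ be their sum. Put $p=n+3$, $j=n+1$, and
\[
s=(-a_1,\dots,-a_n,\ 0,\ T,\ T),\qquad q=(a_1,\dots,a_n,\ -T,\ T,\ 2T-2\Sigma).
\]
Then $\delta_k=2a(C_k)$ for $k\le n$, $\delta_{n+1}=\delta_{n+2}=2\Sigma-T$, and $\delta_p=0$. So the data come from a submodular function, and $-s$ is nonincreasing. The smallest value on the chain is $q(V)=2T-\Sigma$, so $\Gamma(0)=2T$.

Suppose that $a(I)=T$ for some $I\subseteq C_n$, and take $N=I\cup\{n+1,n+2\}$. For $k\le n$, the trajectory at level $0$ is $(-a(I\cap C_k),\ a(I\cap C_k))$, because $\delta_k\ge2a(I\cap C_k)$. Its last three states are $(-T,0)$, $(0,T)$ and $(0,0)$. Hence $L_j\le0$.

Conversely, suppose that $L_j<1/p$. Then some $N\ni j$ is $\alpha$-admissible for a level $\alpha<1/p$. By \eqref{eq:diff} with $i=0$, each of $q(N\cap C_{n+1})$, $q(N)$ and $s(N)$ exceeds $-1$. These numbers are integers, so they are nonnegative. Let $\theta=a(N\cap C_n)$. The first inequality gives $\theta\ge T$. The second gives $p\notin N$, since otherwise $q(N)\le2T-\Sigma<0$. The third then gives $0\le s(N)\le T-\theta$. So $\theta=T$.

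Thus $L_j\le0$ for solvable instances, and $L_j\ge1/p$ for all others. This proves (i). For (ii), choose $\eta$ with $\eta\sqrt{2G}<1/p$ and with $\log(1/\eta)$ polynomial in the input length. The instance is then unsolvable exactly when $\ell_j>0$.

For (iii), take $\eps=1/(2p)$, so that $\Gamma(0)/\eps=4pT$. The instance is unsolvable exactly when $j\in E_+$. An algorithm as in (iii) would therefore solve Subset Sum in time $T^{1-c}\operatorname{poly}(n,\log T)$, and hence in time $T^{1-c/2}\operatorname{poly}(n)$. Abboud et al.\ \cite{abhs} proved that, under SETH, for every $c'>0$ there is a $d>0$ such that Subset Sum cannot be solved in time $O(T^{1-c'}2^{dn})$. This is a contradiction. \qed

\end{document}
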